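# Individual Preference Stability for Hierarchical and Near-Optimal Clusterings

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering is $\alpha$-individual preference (IP) stable if each point's average distance to its own cluster is at most $\alpha$ times its average distance to any other cluster. For a single number of clusters, a constant $\alpha$ is known to be achievable. We study whether stability is compatible with what standard algorithms deliver: a hierarchy, or a near-optimal cost.

We first show that every $n$-point metric has a hierarchical clustering all of whose levels are $O(\log n)$-IP-stable. This is optimal for the uniform form of stability that we obtain. Even for the ordinary form, and even on the real line, a factor $\Omega(\sqrt{\log n/\log\log n})$ can be unavoidable.

We then show that, for a single $k$, stability is almost free. Any $k$ centers yield an $O(\varepsilon^{-2})$-IP-stable $k$-clustering that loses only a factor $1+\varepsilon$ in all monotone symmetric norms at once. The worst-case price of $\alpha$-IP-stability is $1+\Theta(1/\alpha)$ for $k$-median and $1+\Theta(1/\alpha^2)$ for $k$-means. All our algorithms are deterministic and run in polynomial time. Finally, we refute the conjecture that tree metrics always have exactly stable clusterings.

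## 1 Introduction

Two families of clustering algorithms are in common use. Center-based methods, such as $k$-median and $k$-means, minimize a global cost. Linkage methods build a hierarchy from which a clustering can be read off for every $k$. Neither promises that an individual point prefers the cluster it receives. Ahmadi et al. (2022) formalized this promise as *individual preference (IP) stability*. Exactly stable clusterings need not exist, but Aamand et al. (2023) proved that a constant-factor relaxation can always be met.

This leaves open whether stability can be combined with the purposes of the two families. Ahmadi et al. asked whether an objective can be optimized over stable clusterings, and whether $k$-means and linkage algorithms can be modified to become stable. For linkage they gave a heuristic. They also conjectured that exact stability, which is achievable on the line, is achievable on every tree. Aamand et al. obtained a constant approximation for $k$-center and asked about $k$-median and $k$-means.

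**Our Contributions.** In Section 3 we construct, in any metric, one hierarchy that is $O(\log n)$-IP-stable for every $k$. The guarantee is uniform in the sense of Aamand et al., and for uniform stability $\Theta(\log n)$ is optimal. We also show that no hierarchy, and hence no modification of a linkage algorithm that outputs one, can guarantee a constant factor. This holds on the line, where each $k$ separately has an exact solution.

In Section 4 we show that constant stability costs only a factor $1+\varepsilon$, simultaneously for all monotone symmetric norms of the distances to the centers. Thus every approximation ratio for such an objective is also attained, up to $1+\varepsilon$, by a stable clustering. Approximation schemes carry over as well. For $k$-median and $k$-means we determine the optimal dependence on $\varepsilon$.

In Section 5 we disprove the tree conjecture for every $k\ge3$, using trees with three leaves.

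## 2 Individual Preference Stability

A data set $\mathcal D$ consists of $n\ge 2$ points of a metric space with distance $d$. Several points may share a *location*. For algorithms, distances are rational and running times refer to the input size. Logarithms have base 2. We write
$$\mathcal B(x,r)=\{q\in\mathcal D:d(x,q)\le r\},\qquad \operatorname{avg}(p,C)=\frac1{|C|}\sum_{q\in C}d(p,q).$$
A $k$-clustering is a partition of $\mathcal D$ into exactly $k$ nonempty clusters.

**Definition 1** (Ahmadi et al., 2022). A clustering is *$\alpha$-IP-stable*, or *$\alpha$-stable*, if $\operatorname{avg}(p,A\setminus\{p\})\le\alpha\operatorname{avg}(p,B)$ for all distinct clusters $A,B$ with $|A|\ge2$ and all $p\in A$.

**Definition 2.** A set $C$ is *$t$-repelling* if $\operatorname{avg}(p,C)\ge t$ for all $p\in\mathcal D\setminus C$. Following Aamand et al., a clustering is *uniformly $\alpha$-stable* if, for some $t\ge0$, all clusters are $t$-repelling and $\operatorname{avg}(p,A\setminus\{p\})\le\alpha t$ for all $A$ and $p$ as above.

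**Definition 3.** A *hierarchy* is a sequence of clusterings, called *levels*, that starts with $n$ singletons and merges two clusters at a time until one remains.

We use three observations throughout.

- For $p\in A$ and $|A|\ge 2$, we have $\operatorname{avg}(p,A)\le\operatorname{avg}(p,A\setminus\{p\})\le2\operatorname{avg}(p,A)$.
- A lower bound on $\operatorname{avg}(p,\cdot)$ passes to disjoint unions.
- A violation of stability is a strict inequality, and there are finitely many clusterings. Hence our lower bounds persist when coincident points are moved slightly apart.

### 2.1 Related Work and Concepts

**IP-Stability.** Ahmadi et al. proved NP-hardness of exact stability, and existence on the line and for $k=2$ on trees. As de la Haye et al. (2026) point out, the result for the line goes back to Milchtaich and Winter (2002). Aamand et al. obtained uniform $O(1)$-stability by ball carving, and our Lemma 5 is their construction with a variable radius. Mosenzon and Vakilian (2024) analyzed local search and obtained $O(\log n)$-stability for a single $k$ in time $\tilde O(nk)$. We adapt their merge-and-split idea to bound the running time in Theorem 4.

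**Hierarchies and Tree Embeddings.** Dasgupta and Long (2005) built hierarchies that approximate $k$-center at every level. Ahmadi et al. used a partial tree embedding to obtain $O(\log^2 n/\varepsilon)$-stability after discarding an $\varepsilon$-fraction of the points. They remarked that the expected distortion bound of Fakcharoenphol et al. (2004) does not seem to suffice. For a hierarchy on all points, the best earlier bound we know is the immediate $O(n)$ for single linkage. The doubling argument in Lemma 1 is familiar from region growing (Leighton and Rao, 1999).

**Norm Objectives.** Chakrabarty and Swamy (2019) studied clustering under monotone symmetric norms. Like them, we use the following form of the majorization inequality (Hardy et al., 1934). Let $\operatorname{Top}_\ell(u)$ be the sum of the $\ell$ largest entries of $u$. If $u,v\ge0$ and $\operatorname{Top}_\ell(u)\le\operatorname{Top}_\ell(v)$ for all $\ell$, then $\|u\|\le\|v\|$ for every monotone symmetric norm. Ranking sets by radius times size follows Mettu and Plaxton (2003), and Lemma 6 is a variant of list scheduling (Graham, 1966).

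## 3 Stable Hierarchies

**Theorem 1.** For every data set, one can compute in polynomial time a hierarchy all of whose levels are uniformly $O(\log n)$-stable.

**Theorem 2.** There is a constant $c>0$ such that each of the following holds for arbitrarily large data sets on the real line.

(a) Every hierarchy has a level that is not uniformly $(c\log n)$-stable.

(b) Every hierarchy has a level that is not $c\sqrt{\log n/\log\log n}$-stable.

### 3.1 The Algorithm

**High-level Idea.** We merge in rounds of growing radius $r$, keeping clusters of diameter $O(r)$ and $\Omega(r/\log n)$-repelling. A cluster that fails to repel is concentrated next to an outside point. We repair it by following increasing density to a local maximum, which takes at most $\log n$ steps.

The cluster at that maximum must itself repel. However, its neighbors may have been given away in earlier rounds, and merges cannot be undone. We therefore collect the neighborhood of each local maximum about $\log\log n$ rounds before it is needed.

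Let $\mu_r(x)=|\mathcal B(x,r)|$.

**Lemma 1.** For every $r>0$, one can compute a set $Z_r\subseteq\mathcal D$ of *peaks* with the following properties.

1. Distinct peaks are more than $5r$ apart.
2. If $z\in Z_r$ and $q\in\mathcal B(z,8r)$, then $\mu_r(q)\le2\mu_r(z)$.
3. For every $x\in\mathcal D$, there are $z\in Z_r$ and $0\le j\le\log n$ with $d(x,z)\le8r(j+1)$ and $\mu_r(z)\ge2^j\mu_r(x)$.

*Proof.* Scan the points that have property 2 in nonincreasing order of $\mu_r$. Keep each one that is more than $5r$ from all points kept before.

From a point without property 2, a step of length at most $8r$ doubles $\mu_r$. After $j\le\log n$ such steps we reach a point with property 2. It is within $5r$ of a peak whose value of $\mu_r$ is at least as large. ∎

**Algorithm.** Let $\gamma=1/130$, and let $\Lambda$ be the least power of $36$ with $\Lambda\ge36(1+\log n)$. Start with one cluster per location. For $r$ running through the integer powers of $36$ in increasing order, put $s=r/\Lambda$ and perform two steps.

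*Repair.* Call a cluster *bad* if it is not $\gamma s$-repelling. For each bad $C$, choose $x_C\notin C$ with $\operatorname{avg}(x_C,C)<\gamma s$. Let $z_C\in Z_s$ be the peak that Lemma 1 gives for $x_C$. The *target* of $C$ is the cluster containing $z_C$.

Bad clusters with the same target and the same value $i=\lfloor\log\mu_s(x_C)\rfloor$ form a *bundle*. A bundle with at least $2^{i+3}$ points is *heavy* and becomes one new cluster. Every other bundle is *light* and is merged into its target.

*Capture.* For each $z\in Z_r$, merge all clusters that meet $\mathcal B(z,2r)$, and give the result the *label* $(z,r)$. A cluster keeps its label when it receives light bundles.

While $8r$ is smaller than every positive distance, each location contains one peak and no cluster changes. We regard these rounds as already performed. Once $2r$ exceeds the diameter, a single cluster remains. So polynomially many rounds suffice.

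**Lemma 2.** The following hold in every round $r$.

(a) No target is bad.

(b) All diameters are at most $r$ after the repair and at most $6r$ after the capture.

(c) After either step, a cluster with label $(z,g)$ and $g\ge r/\Lambda$ is $\gamma g$-repelling.

(d) At the end of the round, all clusters are $\gamma r/\Lambda$-repelling.

*Proof.* The statements are clear in the initial rounds. Assume they hold before round $r$. By (c), a cluster with label $(z,g)$ is not bad in any round $r'\le\min\{r,\Lambda g\}$. A capture replaces a label only by one of larger radius. Hence, for every power $s$ of $36$:

> $(*)$ At the start of each round $r'$ with $s<r'\le\min\{r,\Lambda s\}$, every peak of $Z_s$ lies in a cluster that is not bad and has a label of radius at least $s$.

Taking $s=r/\Lambda$ proves (a).

For (b), diameters are at most $r/6$ at the start of the round. A bad cluster has a point within distance $s+8s(1+\log n)$ of its target. So a target together with all its bundles has diameter at most
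$$3(r/6)+18s(1+\log n)\le r.$$
Peaks of $Z_r$ are more than $5r$ apart, so no cluster meets two of the balls $\mathcal B(z,2r)$. The cluster captured by $z$ lies in $\mathcal B(z,3r)$. This proves (b).

For (c), let $T$ have label $(z,g)$, let $p\notin T$, and put $w=\mu_g(z)$. The cluster $T$ consists of the captured set $T_0$, where $\mathcal B(z,2g)\subseteq T_0\subseteq\mathcal B(z,3g)$, and of light bundles added later.

Suppose first that $d(p,z)\le8g$. At most $\mu_g(p)\le2w$ points of $T$ are within distance $g$ of $p$. The $w$ points of $\mathcal B(z,g)$ are farther than $g$ from $p$, because $d(p,z)>2g$. Thus $\operatorname{avg}(p,T)\ge g/3$.

Now suppose that $d(p,z)>8g$. Call an added cluster $C$ *close* if $\operatorname{avg}(p,C)<g/2$. Let such a cluster have been added in round $\Lambda s$, so that $s\le g$. By $(*)$, the peak $z_C$ did not enter $T$ as part of a bad cluster. Hence $z_C\in T_0$, and $\mu_s(z_C)\le\mu_g(z_C)\le2w$.

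We also have $d(p,x_C)<g/2+\gamma s<g$, so $d(x_C,z_C)>4g$. Property 3 of Lemma 1 gives
$$\mu_s(x_C)\le4w\cdot2^{-g/(2s)}.$$
In one round, $T$ receives at most one light bundle for each $i$, and that bundle has fewer than $2^{i+3}$ points. The close clusters added in round $\Lambda s$ therefore contain at most $64w\cdot2^{-g/(2s)}$ points. Summing over $g/s=1,36,36^2,\dots$ gives at most $64w$ points.

The rest of $T$ has at least $w$ points, and its average distance from $p$ is at least $g/2$. Therefore $\operatorname{avg}(p,T)\ge g/130$, which proves (c).

For (d), put $s=r/\Lambda$ again. Targets are $\gamma s$-repelling after the repair by (c), and captures only take unions. It remains to consider a heavy bundle and a point $p$ outside it.

Suppose some cluster $C_0$ of the bundle has $\operatorname{avg}(p,C_0)<s/4$. Then $d(p,x_{C_0})<s/2$. Every cluster $C$ with $\operatorname{avg}(p,C)<s/4$ has at least half of its points in $\mathcal B(p,s/2)\subseteq\mathcal B(x_{C_0},s)$. Such clusters together have at most $2\mu_s(x_{C_0})<2^{i+2}$ points, which is at most half of the bundle. Whether or not $C_0$ exists, the average distance from $p$ to the bundle is thus at least $s/8\ge\gamma s$. ∎

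*Proof of Theorem 1.* First merge coincident points one at a time. These levels satisfy Definition 2 with $t=0$. Then perform the merges of each round one at a time, in any order.

A level between the ends of rounds $r$ and $36r$ coarsens the first partition and refines the second. By Lemma 2, its clusters are $\gamma r/\Lambda$-repelling and have diameter at most $216r$. The ratio is $216\Lambda/\gamma=O(\log n)$. ∎

### 3.2 Lower Bounds

**Lemma 3.** Suppose all levels of a hierarchy are $\alpha$-stable for some finite $\alpha$. Then a cluster that meets at least two locations contains all points at each location it meets.

*Proof.* Fix a location. Consider the first merge that puts one of its points $p$ into a cluster with a point elsewhere. Any point at that location outside this cluster would belong to a cluster at average distance zero from $p$. This contradicts stability. ∎

*Proof of Theorem 2.* (a) Put $3^i$ points at $i$, for $i=1,\dots,m$. Call the rightmost location of a cluster its *head*. Suppose all levels are uniformly $\alpha$-stable. By Lemma 3, the level with two clusters splits no location. Each head thus has average distance at most $\sum_{j\ge1}j3^{-j}<1$ to its cluster.

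Let the heads be $m$ and $i<m$. A point at $i+1$ shows that the number $t$ in Definition 2 is at most $2$. Some location is at distance at least $(m-2)/3$ from both heads. Its points have average distance at least $(m-5)/3$ to their own cluster. Hence $\alpha\ge(m-5)/6=\Omega(\log n)$.

(b) Let $\alpha\ge2$ be an integer. Put $L=7\alpha^2$ and $x_i=(1+1/L)^i$, and let $m$ be least with $x_m\ge4\alpha$. Place $3^i$ points at $x_i$ for $0\le i\le m$, and $\lceil3^{m+1}x_m\rceil$ points at $0$. Then $\log n=\Theta(\alpha^2\log\alpha)$, so it suffices to rule out a hierarchy with all levels $\alpha$-stable.

In such a hierarchy, Lemma 3 gives two estimates:

- If $C$ avoids $0$ and has head $x_i$, then $\operatorname{avg}(x_i,C)\le x_i/L$, because $x_i-x_{i-j}\le jx_i/L$.
- If $C$ meets $0$, then $\operatorname{avg}(0,C)\le1/2$. So a point of $C$ at $x_i$ has average distance at least $x_i/2$ to $C$.

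Consider the first merge that joins points at $0$ to a cluster $A$ of other points. Let $x_i$ be the head of $A$.

Suppose $i<m$. Before the merge, let $B$ be a cluster containing a point at $x_{i+1}$. We have $\operatorname{avg}(x_{i+1},A)\le2x_i/L$, so stability gives $\operatorname{avg}(x_{i+1},B)\le2\alpha x_i/L$. Hence $\operatorname{avg}(x_i,B)\le3\alpha x_i/L$. After the merge, the points at $x_i$ violate $\alpha$-stability, since $1/2>3\alpha^2/L$.

So $i=m$. Suppose some positive location lies outside $A$. Let $x_j$ be the rightmost one, and let $B$ be a cluster meeting it. After the merge, a point at $x_{j+1}$ has average distance at most $2x_j/L$ to $B$ and at least $x_j/2$ to its own cluster. This is again a violation.

Thus $A$ contains all positive locations, and the level with two clusters consists of $A$ and the points at $0$. At this level, the point at $x_0=1$ has average distance $1$ to the other cluster. Its average distance to $A$ is at least $x_m(1-1/L)-1>\alpha$, a contradiction. ∎

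## 4 The Price of IP-Stability

Let $2\le k\le n$ and $0<\varepsilon\le1$. Let $K$ be a set of $k$ distinct centers in the ambient metric space, and put $\delta(p)=d(p,K)$. We assume that $\mathcal D$ has more than $k$ locations. Otherwise, $k$ clusters that each lie at one location, with their nearest centers, satisfy all the upper bounds below.

### 4.1 All Symmetric Norms

**Theorem 3.** In polynomial time one can compute an $O(\varepsilon^{-2})$-stable $k$-clustering, and a center in $K$ for each cluster, with the following property. If $v(p)$ is the distance from $p$ to the center of its cluster, then
$$\|v\|\le(1+\varepsilon)\|\delta\|\qquad\text{for every monotone symmetric norm.}$$

The algorithm does not depend on the norm. Two clusters may receive the same center.

**High-level Idea.** Assigning points to their nearest centers fails in two ways. First, a cluster can be concentrated next to an outside point. We prevent this by cutting the data into small pieces that are never split. Second, distant members can inflate the averages inside a cluster, so that its central points prefer a tight neighbor. We prevent this by spreading the pieces over almost-nearest centers.

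Spreading works only if no single piece overwhelms a center. To arrange this, we first hand lightly used centers over to heavy groups of distant points. A toll sends the former members elsewhere, and their extra cost is charged to the heavy group.

**Tolls.** Put $\eta=\varepsilon/100$. Each center $z$ has a *toll* $\lambda_z$, initially zero. Define
$$c_z(p)=d(p,z)+\lambda_z,\qquad F(p)=\min_{z\in K}c_z(p),\qquad s(z)=\min_{y\in K\setminus\{z\}}c_y(z).$$
Tolls never decrease, so neither do $F$ and $s$. The function $F$ is 1-Lipschitz and initially equals $\delta$.

Initially all centers are *open* and all points are *unmarked*. An unmarked point $q$ is *near* an open center $z$ if $d(q,z)\le(1+6\eta)F(q)$. Its *scale* at $z$ is the least $t\in\{2^i:i\in\mathbb Z\}$ with $t\ge\max\{s(z),\eta d(q,z)\}$. The *shell* $S(z,t)$ consists of the points near $z$ with scale $t$. Its *weight* is $t|S(z,t)|$.

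Start with a threshold $f$ above all weights. While some open center has a nonempty shell, do the following. If all shells weigh less than $f$, halve $f$. Otherwise:

1. Choose an open $z$ with a shell of weight at least $f$, and take the least $t$ for which $S(z,t)$ has weight at least $f$.
2. *Lock* $z$, so that it is no longer open. Record its *core* $S_z=S(z,t)$ and the values $t_z=t$ and $f_z=f$.
3. If $t\ge2s(z)$, set $\lambda_z=t$.
4. Mark each unmarked $p$ with $d(p,q)\le2\eta d(q,z)$ for some $q\in S_z$, and call $z$ its *owner*.

A nonempty shell weighs at least the minimum distance between centers, so there are polynomially many steps. From now on, $F$ and $c_z$ denote final values. The next three lemmas are proved in Appendix A.

**Lemma 4.** (a) If $z$ owns $p$, then $c_z(p)\le(1+14\eta)F(p)$ and $c_z(p)\le(1+4\eta)t_z/\eta$. If $q\in S_z$, then $c_z(q)\le2d(q,z)$.

(b) $\operatorname{Top}_\ell(F-\delta)\le23\eta\operatorname{Top}_\ell(F)$ for all $\ell$.

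(c) Let $M$ be a set of points that are never marked. Let $x\in M$ and $h=F(x)$, and suppose that $M\subseteq\mathcal B(x,\eta h)$. If $c_z(x)\le(1+\eta)h$, then $z$ is locked and $\eta|M|h\le8t_z|S_z|$.

**Lemma 5** (Carving). Let $F\ge0$ be 1-Lipschitz and let $0<\theta\le1/7$. In polynomial time one can partition $\mathcal D$ into *pieces* such that, for each piece $M$,
$$d(p,q)\le\theta F(p)\quad(p,q\in M),\qquad \operatorname{avg}(p,M)\ge\theta F(p)/90\quad(p\notin M).$$

**Lemma 6** (Balancing). Let $c_1,\dots,c_k$ be nonnegative functions on $\mathcal D$ with minimum $F$ and with $|c_i-c_j|\le D_{ij}$. Initialize sets $A_i$ to disjoint *seeds* $A_i^0$. Insert further disjoint groups $M$, each with a chosen point $x_M$, in nondecreasing order of $h(M)=F(x_M)$. Each group goes to a set $A_i$ minimizing $c_i(x_M)+\eta\sigma_i$, where
$$\sigma_i=\frac1{|A_i|}\sum_{M\text{ already inserted into }A_i}|M|h(M)$$
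and $\sigma_i=0$ if $A_i$ is empty.

Then the chosen index satisfies $c_i(x_M)\le(1+\eta)h(M)$. Suppose moreover that $b_i\ge 0$, that $A_i^0\neq\emptyset$, and that every group sent to $A_i$ has $\eta|M|h(M)\le b_i|A_i^0|$. Then at all times
$$\eta\sigma_i\le\eta\sigma_j+D_{ij}+b_i\qquad\text{for all }j\ne i.$$

*Proof of Theorem 3.* We construct a stable clustering with $v\le(1+17\eta)F$. By Lemma 4(b), it then satisfies
$$\operatorname{Top}_\ell(v)\le\frac{1+17\eta}{1-23\eta}\operatorname{Top}_\ell(\delta)\le(1+\varepsilon)\operatorname{Top}_\ell(\delta),$$
and majorization gives the cost bound. Let $\mathcal P_\theta$ be the partition from Lemma 5.

*The case $|\mathcal P_\eta|<k$.* Starting from $\theta=\eta$, halve $\theta$ until $|\mathcal P_\theta|\ge k$. This happens at the latest when $\theta\max F$ is below every positive distance. Choose a point in each piece of $\mathcal P_\theta$, and group the pieces according to which piece of $\mathcal P_{2\theta}$ contains that point. There are fewer than $k$ groups. Split them, keeping the pieces of $\mathcal P_\theta$ whole, until there are exactly $k$.

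For $p,q$ in one group, the Lipschitz property gives
$$d(p,q)\le\theta F(p)\big(1+2(1+\theta)+(1+2\theta)(1+\theta)\big)\le5\theta F(p).$$
So the clustering is $450$-stable. Give each cluster the center nearest to one of its points. Then $v(p)\le\delta(p)+10\theta F(p)\le(1+17\eta)F(p)$.

From now on assume $|\mathcal P_\eta|\ge k$, and use the pieces of $\mathcal P_\eta$. Let $x_M$ maximize $F$ on $M$, and put $h(M)=F(x_M)$. Then $F(p)\le h(M)\le(1+\eta)F(p)$ for $p\in M$.

*Assigning the pieces.* Call a piece *bound* if it contains a marked point, and *free* otherwise. A piece that contains some $q\in S_z$ lies within distance $\eta F(q)\le2\eta d(q,z)$ of $q$. It is therefore entirely marked once $z$ is locked. So a piece meets at most one core.

Assign a piece that meets $S_z$ to $z$. Assign every other bound piece to the owner of one of its marked points. By Lemma 4(a), a bound piece $M$ assigned to $z$ satisfies
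$$h(M)\le2t_z/\eta. \tag{1}$$

Use the bound pieces as seeds, and insert the free pieces by Lemma 6 with $D_{yz}=d(y,z)+\lambda_y+\lambda_z$. By Lemma 4(c), free pieces go only to locked centers. The seed of $z$ contains $S_z$, so we may take $b_z=8t_z$.

Every piece assigned to $z$ contains a point $p_0$ with $c_z(p_0)\le(1+14\eta)F(p_0)$. Hence every point $p$ assigned to $z$ satisfies
$$c_z(p)\le\big((1+14\eta)(1+\eta)+\eta\big)F(p)\le(1+17\eta)F(p). \tag{2}$$
For locked $z$ and $y\ne z$ we also have
$$t_z\le2D_{yz}, \tag{3}$$
since either $t_z=\lambda_z$, or $t_z<2s(z)$ held when $z$ was locked.

*Obtaining exactly $k$ clusters.* Order all pieces by nondecreasing $h$, consistently with the insertion order. For each $j$, form a clustering as follows. Merge the first $j$ pieces according to their centers, and leave each later piece as a separate cluster with its assigned center.

For $j=0$ there are at least $k$ clusters, and for $j=|\mathcal P_\eta|$ there are at most $k$. The count changes by at most one at each step. Fix $j$ for which it equals $k$. The bound on $v$ follows from (2).

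*Stability.* Let $p\in A$, let $B$ be another cluster, and put $a=\operatorname{avg}(p,B)$ and $u=F(p)+a$. Write $\bar F(C)$ for the mean of $F$ on $C$. Lemma 5 and the Lipschitz property give
$$F(p)\le90a/\eta,\qquad \bar F(B)\le u\le91a/\eta.$$
If $A$ is one of the later pieces, its points are within distance $\eta F(p)\le90a$ of $p$, and we are done. Otherwise $A$ is the merged cluster of a center $z$. We claim that $\bar F(A)=O(u/\eta)$.

If $B$ is a later piece, then $\bar F(A)\le h(B)\le(1+\eta)u$. So let $B$ be the merged cluster of a center $y\ne z$. Evaluate $\sigma$ at the moment when exactly the free pieces among the first $j$ have been inserted. Then $\sigma_y\le(1+\eta)\bar F(B)$. Moreover,
$$\bar F(A)\le\sigma_z+2t_z/\eta.$$
If all bound pieces of $z$ are among the first $j$, this follows from (1) and the definition of $\sigma_z$. If not, (1) bounds $h$ on all of the first $j$ pieces.

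By (2),
$$D_{yz}\le c_z(p)+c_y(p)\le(1+17\eta)\big(F(p)+\bar F(B)\big)+a\le3u.$$
Lemma 6 and (3) now give $\bar F(A)\le\sigma_y+21D_{yz}/\eta=O(u/\eta)$, as claimed.

Finally, the triangle inequality through $z$ and (2) give
$$\operatorname{avg}(p,A)\le(1+17\eta)\big(F(p)+\bar F(A)\big)=O(a/\eta^2).\qquad∎$$

### 4.2 Tight Bounds for $k$-Median and $k$-Means

The $k$-median cost is $\sum_pv(p)$, and the $k$-means cost is $\sum_pv(p)^2$. Both theorems below are proved in Appendix B.

**Theorem 4.** In polynomial time, and with centers in $K\cup\mathcal D$, one can compute:

(a) an $O(1/\varepsilon)$-stable $k$-clustering with $k$-median cost at most $(1+\varepsilon)\sum_p\delta(p)$;

(b) a $(63/\sqrt\varepsilon)$-stable $k$-clustering with $k$-means cost at most $(1+\varepsilon)\sum_p\delta(p)^2$.

Part (b) comes from a small change to $k$-means. Each center $z$ is given a radius $\rho$, and local search is run with the cost $d(p,z)^2+\varepsilon(d(p,z)-\rho)^2$.

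**Theorem 5.** Let $\alpha\ge1$ be an integer and let $q\in\{1,2\}$. There is a data set in $\ell_q$ on which every $\alpha$-stable 2-clustering, with arbitrary centers, has cost $\sum_pv(p)^q$ at least $1+\frac1{16(7\alpha)^q}$ times the optimum.

Thus, for all sufficiently large $\alpha$, the worst-case ratio between the cheapest $\alpha$-stable clustering and the optimum is $1+\Theta(1/\alpha)$ for $k$-median and $1+\Theta(1/\alpha^2)$ for $k$-means.

## 5 IP-Stable Clusterings on Trees

**Theorem 6.** For every $k\ge3$, there is a tree with three leaves and positive edge lengths whose vertex set has no 1-stable $k$-clustering.

**High-level Idea.** Two points $x$ and $y$ are each almost indifferent about joining a central cluster. The point $y$ wants to join exactly when $x$ is there, and $x$ wants to join exactly when $y$ is absent.

*Proof.* Let $k=3$. Take the tree with edge lengths
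$$d(o,z)=13,\quad d(o,x)=4,\quad d(x,X)=11,\quad d(o,y)=9,\quad d(y,Y)=15.$$
Place one point at each of $o,x,y,z$, place $W^2$ points at $X$, and place $W$ points at $Y$. We show that every 3-clustering is unstable for large $W$. Limits below are as $W\to\infty$.

Suppose a stable clustering puts two coincident points into different clusters $A,B$. Let $a,b$ be the average distances from their location to $A,B$. If $a>0$, stability gives $a<a|A|/(|A|-1)\le b$, and then symmetrically $b<a$. Hence $a=b=0$.

If $X$ is split, it follows that two clusters lie at $X$ and the third contains everything else. The average distance of $x$ to its own cluster then tends to $28>11$. If $Y$ is split, that of $y$ tends to $24>15$. If $X$ and $Y$ share a cluster, the own average of a point at $Y$ tends to $39$, while all of $o,x,y,z$ are within distance $37$ of it.

So one cluster contains $X$, another contains $Y$, and the third is a set $T\subseteq\{o,x,y,z\}$. Average distances to the first two tend to the distances to $X$ and $Y$.

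We must have $z\in T$, since otherwise its own average tends to at least $28$ while $\operatorname{avg}(z,T)\le22$. Likewise $o\in T$, since $15>13$. Four cases remain, and each has an unstable point.

| $T$ | Unstable point | Own average in the limit | Better option |
|---|---|---|---|
| $\{o,z\}$ | $x$ | at least $11$ | $T$, at $21/2$ |
| $\{o,z,x\}$ | $y$ | at least $15$ | $T$, at $44/3$ |
| $\{o,z,x,y\}$ | $x$ | $34/3$ | cluster of $X$, at $11$ |
| $\{o,z,y\}$ | $y$ | $31/2$ | cluster of $Y$, at $15$ |

Fix a large $W$, and replace the points at $X$ and at $Y$ by two paths with sufficiently short edges. All violations persist.

To increase $k$ by one, attach a new vertex to a leaf by a very long edge. Any point sharing a cluster with it is unstable, so it must be a singleton. The remaining clusters would then form a stable clustering of the previous tree. ∎

## 6 Discussion

For one value of $k$, constant IP-stability can be added to any norm-based clustering at an arbitrarily small relative cost. For all values of $k$ in one hierarchy, a factor polynomial in $\log n$ is both necessary and sufficient. Exact stability fails as soon as the line is allowed a single branch.

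Two gaps remain. Without uniformity, the best factor for hierarchies lies between $\sqrt{\log n/\log\log n}$ and $\log n$. For general norms, the best stability factor at cost $1+\varepsilon$ lies between $1/\varepsilon$ and $1/\varepsilon^2$. We also give no cost guarantee for our hierarchy. Our constants are large, and we have not evaluated the algorithms experimentally.

# Appendix

## A Missing Proofs from Section 4.1

### A.1 Proof of Lemma 4

For a locking step, let $F^-$ and $F^+$ denote $F$ just before and just after it. Shells and $s$ are evaluated just before the step. We use three facts.

- If locking $z$ raises $F(p)$, then $F^-(p)=d(p,z)$. The increase is at most $s(z)$, since some $y\ne z$ has $c_y(p)\le d(p,z)+s(z)$.
- If $p$ has scale $t\ge2s(z)$ at $z$, then $t<2\eta d(p,z)$.
- The shells of one center that have scale at least $\tau$ and weight less than $w$ contain at most $2w/\tau$ points in total.

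**(a)** Let $q\in S_z$ and $u=d(q,z)$. Then $\eta u\le t_z$ and $\lambda_z\le2\eta u$, so $c_z(q)\le2u$. If $p$ is marked because of $q$, then
$$c_z(p)\le(1+4\eta)u,\qquad F^-(p)\ge\frac u{1+6\eta}-2\eta u\ge(1-8\eta)u.$$
Since $\eta\le1/100$, this proves (a), in the stronger form
$$c_z(p)\le(1+14\eta)F^-(p). \tag{4}$$

**(b)** Consider a step that puts a toll on $z$. If $p$ is in a shell of $z$ with scale below $t_z$, let $e_z(p)$ be the increase of $F(p)$ in this step. Otherwise let $e_z(p)=0$. These shells have scale at least $s(z)$ and weight less than $f_z$, so
$$\sum_pe_z(p)\le s(z)\cdot\frac{2f_z}{s(z)}\le2t_z|S_z|. \tag{5}$$

Now consider the first step, if any, in which $F(p)$ has an increase that is not counted in this way. Let it lock $z$. If $p$ was already marked, (4) and monotonicity give $F(p)\le(1+14\eta)F^-(p)$. Otherwise $p$ is near $z$ with scale at least $t_z\ge2s(z)$, and so $F(p)\le c_z(p)\le(1+2\eta)F^-(p)$. In both cases, all increases from this step on total at most $14\eta F(p)$. Hence
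$$F-\delta\le\sum_ze_z+14\eta F. \tag{6}$$

For every $T\ge0$ and every $p$, we have $\sum_{z:t_z\le T}e_z(p)\le T$. Indeed, the first such step that raises $F(p)$ caps its final value at $F^-(p)+t_z$.

The cores are disjoint. Define $b(q)=t_z$ if $q\in S_z$ and $\lambda_z>0$, and $b(q)=0$ elsewhere. In the first case $b(q)\le2\eta d(q,z)\le3\eta F(q)$, so $b\le3\eta F$. Let $T$ be the $\ell$-th largest entry of $b$. By (5),
$$\operatorname{Top}_\ell\Big(\sum_ze_z\Big)\le\ell T+2\sum_{q:b(q)>T}b(q)\le3\operatorname{Top}_\ell(b)\le9\eta\operatorname{Top}_\ell(F).$$
Together with (6), this proves (b).

**(c)** If $z$ were open at the end, $x$ would be near $z$ and the procedure would not have stopped. So $z$ is locked. Assume $h>0$. Since $f_z\le t_z|S_z|$, it suffices to show that $|M|\le8f_z/(\eta h)$.

Let $F_0$ denote $F$ at the moment when the threshold was halved to $f_z$. At that moment $z$ was open, and all shells weighed less than $2f_z$.

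*Case 1: $F_0(x)\ge(1-2\eta)h$.* Every $p\in M$ has $F_0(p)\ge(1-3\eta)h$ and
$$d(p,z)\le(1+2\eta)h\le(1+6\eta)F_0(p).$$
So $p$ was near $z$, with scale at least $\eta F_0(p)\ge\eta h/2$. Hence $|M|\le8f_z/(\eta h)$.

*Case 2: $F_0(x)<(1-2\eta)h$.* Some later step has $F^-(x)<(1-2\eta)h\le F^+(x)$. It puts a toll on a center $y$ with $d(x,y)=F^-(x)$ and $f_y\le f_z$. From $h\le d(x,y)+t_y$ we get $t_y>2\eta h$.

Every $p\in M$ has $\eta d(p,y)\le\eta h<t_y/2$. Since also $s(y)\le t_y/2$, the scale of $p$ at $y$ is below $t_y$. We claim that $p$ is near $y$ and has scale at least $\eta h/2$.

If $F^-(x)\ge(1-4\eta)h$, then $F^-(p)\ge h/2$ and $d(p,y)\le F^-(p)+2\eta h\le(1+4\eta)F^-(p)$. This gives the claim.

Otherwise $F(x)$ rises by more than $2\eta h$ in this step, so $s(y)>2\eta h$. By the Lipschitz property $F(p)$ also rises, so $d(p,y)=F^-(p)$. The claim holds again.

Thus $M$ lies in shells of $y$ with scale at least $\eta h/2$ and weight less than $f_y$. So $|M|\le4f_z/(\eta h)$. ∎

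### A.2 Proof of Lemma 5

Put $r(p)=\theta F(p)/15$, which is $\frac1{105}$-Lipschitz, and $\nu(p)=|\mathcal B(p,r(p))|$. While unassigned points remain, choose an unassigned $x$ maximizing $\nu(x)$. Write $r=r(x)$ and $R=\mathcal B(x,3r)\setminus\mathcal B(x,2r)$. Define the *kernel* of $x$ as follows:

- If $|R|\ge\nu(x)$, it consists of $\mathcal B(x,r)$ and $\nu(x)$ points of $R$.
- Otherwise it is $\mathcal B(x,3r)$.

The new piece consists of the kernel and all unassigned points of $\mathcal B(x,7r)$. Kernel points are taken from earlier pieces if necessary.

Kernels are disjoint, so no piece loses a kernel point. Indeed, if $\mathcal B(x,3r)$ meets $\mathcal B(x',3r(x'))$, then $d(x,x')\le6r+\frac3{105}d(x,x')$. So $d(x,x')\le7r$, and $x'$ is not chosen after $x$.

Let $M$ be the final piece of $x$. For $p,q\in M$ we have $r(p)\ge\frac{14}{15}r$, so $d(p,q)\le14r\le15r(p)=\theta F(p)$.

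Now let $p\notin M$ and $U=M\cap\mathcal B(p,r(p)/3)$. It suffices to show $|U|\le|M|/2$, since then $\operatorname{avg}(p,M)\ge r(p)/6$. Assume $U\ne\emptyset$. Then $d(p,x)\le7r+r(p)/3$, so $r(p)\le3r/2$ and $U$ has diameter at most $r$.

For a kernel of the first type, $U$ cannot meet both $\mathcal B(x,r)$ and $R$. For a kernel of the second type, $d(p,x)>3r$, so $U$ misses $\mathcal B(x,2r)$. In either case, $U$ misses at least $\nu(x)$ kernel points and contains at most $\nu(x)$ of them.

If $U$ contains a point $q$ outside the kernel, then $q$ was unassigned when $x$ was chosen. Also $U\subseteq\mathcal B(q,2r(p)/3)\subseteq\mathcal B(q,r(q))$, so $|U|\le\nu(q)\le\nu(x)$. In all cases, $|U|\le\nu(x)\le|M\setminus U|$. ∎

### A.3 Proof of Lemma 6

When $M$ is inserted, every $\sigma_j$ is at most $h(M)$. So no $\sigma_j$ ever decreases. Comparing the chosen index $i$ with an index attaining $F(x_M)$ gives the first statement.

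Just before the insertion, the choice of $i$ gives $\eta\sigma_i\le\eta\sigma_j+D_{ij}$. The insertion raises $\eta\sigma_i$ by at most $\eta|M|h(M)/|A_i^0|\le b_i$. ∎

## B Missing Proofs from Section 4.2

### B.1 Proof of Theorem 4(a)

Put $\eta=\varepsilon/8$. We maintain $k$ pairs $(z_i,\lambda_i)$, starting with the centers in $K$ and $\lambda_i=0$. Define the 1-Lipschitz functions
$$c_i(p)=(1-\eta)d(p,z_i)+|\lambda_i-\eta d(p,z_i)|.$$
Let $F=\min_ic_i$ and $\Phi=\sum_pF(p)$. Partition $\mathcal D$ into sets $V_i$ on which $c_i=F$. Put
$$D_{ij}=d(z_i,z_j)+|\lambda_i-\lambda_j|,\qquad s_i=\min_{j\ne i}D_{ij},\qquad f=\max_{x\in\mathcal D}\sum_q\big(F(q)-d(x,q)\big)_+.$$
Then $|c_i-c_j|\le D_{ij}$ and $f\ge\max F\ge\Phi/n$.

**Local search.** Apply the following moves for as long as possible, giving priority to the first.

1. If $\sum_{q\in V_j}(c_i(q)-F(q))<f/2$ for some $i\ne j$, replace pair $j$ by $(x,0)$, where $x$ attains $f$. This lowers $\Phi$ by at least $f/2$.
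2. If at least three quarters of the points $q\in V_i$ have $\eta d(q,z_i)\ge\lambda_i+s_i$, raise $\lambda_i$ by $s_i$. When the first move is unavailable, $|V_i|s_i\ge f/2$. So this lowers $\Phi$ by at least $|V_i|s_i/2\ge f/4$.

Initially $\Phi=\sum_p\delta(p)$. There are more than $k$ locations, so $\Phi$ stays above half the least positive distance in $K\cup\mathcal D$. Hence there are polynomially many moves. Each $\lambda_i$ is an integer combination of input distances and is at most the largest of them, so all numbers have polynomial size.

**Assignment.** At termination, let $N_i=\{q\in V_i:\eta d(q,z_i)<\lambda_i+s_i\}$. Then $|N_i|>|V_i|/4$, so $0<f\le8s_i|N_i|$.

Form the seed $A_i^0$ from $N_i$ by adding points of $V_i$ until its sum of $F$ is at least $2f$ or $V_i$ is exhausted. If anything is added, the sum is at most $3f$. On $N_i$ we have $F\le2(\lambda_i+s_i)/\eta$. So the mean of $F$ on the seed is at most $3(\lambda_i+s_i)/\eta$.

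Insert the remaining points singly by Lemma 6. We may take $b_i=s_i$, since $\eta f\le s_i|N_i|$. This gives $k$ nonempty clusters with $c_i\le(1+\eta)F$ on $A_i$ and
$$\bar F(A_i)\le\bar F(A_j)+(5D_{ij}+3\lambda_i)/\eta\qquad(j\ne i). \tag{7}$$
The cost is at most $\frac{1+\eta}{1-\eta}\Phi\le(1+\varepsilon)\sum_p\delta(p)$.

**Stability.** Let $p\in A_i$, let $B=A_j$ with $j\ne i$, and put $a=\operatorname{avg}(p,B)$. The definition of $f$ gives
$$\sum_{q\in B}F(q)\le f+|B|a. \tag{8}$$
If the seed of $B$ has sum at least $2f$, then (8) gives $f\le|B|a$. Otherwise $V_j\subseteq B$. The function $c_i-F$ is nonnegative, 2-Lipschitz, and at most $\eta F(p)$ at $p$. Since the first move is unavailable, $f/2\le|B|(\eta F(p)+2a)$.

In both cases $f/|B|\le2\eta F(p)+4a$. By (8),
$$F(p)\le\bar F(B)+a\le2\eta F(p)+6a,$$
so $F(p)\le8a$. It follows that $\bar F(B)\le9a$, $c_i(p)\le9a$, and $c_j(p)\le a+(1+\eta)\bar F(B)\le12a$.

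Every index $l$ has $c_l(p)\ge\frac34d(p,z_l)+\lambda_l$. So $\lambda_i\le9a$ and $D_{ij}\le28a$. By (7),
$$\operatorname{avg}(p,A_i)\le\frac{1+\eta}{1-\eta}\big(F(p)+\bar F(A_i)\big)=O(a/\eta).\qquad∎$$

### B.2 Proof of Theorem 4(b)

We maintain $k$ pairs $(z_i,\rho_i)$, starting with the centers in $K$ and $\rho_i=0$. Define
$$c_i(p)=\sqrt{d(p,z_i)^2+\varepsilon(d(p,z_i)-\rho_i)^2}.$$
Assign each point to a cluster $A_i$ minimizing $c_i$. Let $\Phi$ be the sum over all points of $\min_ic_i^2$, let $f$ be the largest term of this sum, and put $\tau=f/(96n)^2$.

A move replaces pair $j$ by $(x,0)$ or, if $A_j\ne\emptyset$, by $(x,\operatorname{avg}(x,A_j))$, for some $x\in K\cup\mathcal D$. Apply moves that lower $\Phi$ by more than $\tau$ until none remains. As in B.1, this takes polynomial time.

The final $k$-means cost is at most the initial value $\Phi=(1+\varepsilon)\sum_p\delta(p)^2$. No cluster is empty, since moving its pair to the costliest point would gain $f$.

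Fix $p\in A_i$ and $j\ne i$. Put $c=c_j(p)\ge c_i(p)$ and $a=\operatorname{avg}(p,A_j)$. For $l\in\{i,j\}$ we have $d(p,z_l)\le c$ and $\sqrt\varepsilon\rho_l\le2c$. Consequently, at every point,
$$|c_i-c_j|\le2d(z_i,z_j)+\sqrt\varepsilon|\rho_i-\rho_j|\le8c.$$
Moving pair $i$ to the costliest point therefore gains at least $f-n(16c\sqrt f+64c^2)$. This would exceed $f/2$ if $c<\sqrt f/(48n)$. Hence $\tau\le c^2/4$.

Next consider replacing pair $j$ by $(p,a)$. Write $D=d(p,z_j)$ and $r=\operatorname{avg}(z_j,A_j)$, so that $|r-D|\le a$. Let $\mathbb E$ denote the mean over $q\in A_j$. Then
$$\mathbb E\,c_j(q)^2=(1+\varepsilon)\,\mathbb E\,d(q,z_j)^2-\varepsilon r^2+\varepsilon(\rho_j-r)^2.$$
After the replacement, this mean is $(1+\varepsilon)\,\mathbb E\,d(q,p)^2-\varepsilon a^2$. The decrease is at most $\tau$. Using $d(q,z_j)\ge|D-d(q,p)|$ and $r\le D+a$, we obtain
$$D^2-6Da+\varepsilon(\rho_j-r)^2\le\tau.$$
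Therefore
$$c^2\le D^2+2a^2+2\varepsilon(\rho_j-r)^2\le12Da-D^2+2a^2+2\tau\le38a^2+c^2/2,$$
and $c\le9a$.

Finally, let $r_i=\operatorname{avg}(z_i,A_i)$. The move to $(z_i,r_i)$ shows that $\varepsilon(\rho_i-r_i)^2\le\tau$, so $\sqrt\varepsilon\,r_i\le5c/2$. Thus
$$2\operatorname{avg}(p,A_i)\le2(c+r_i)\le7c/\sqrt\varepsilon\le63a/\sqrt\varepsilon.\qquad∎$$

### B.3 Proof of Theorem 5

Put $R=7\alpha$ and $m=32R^2$. Let $e_0,\dots,e_m$ be the standard basis of $\mathbb R^{m+1}$, with the $\ell_q$ norm. Place $mR$ points at $e_0$, place $m$ points at the origin, and place one point at each of $Re_1,\dots,Re_m$. The centers $e_0$ and $0$ have cost $mR^q$. We show that a 2-clustering of cost less than $mR^q+m/16$ is not $\alpha$-stable.

The cost is a sum over coordinates. Coordinates $1,\dots,m$ contribute at least $(m-2)R^q$. For $q=1$, each point $Re_i$ that is not a singleton forces cost at least $R$ in coordinate $i$. For $q=2$, a cluster of size $N$ with $l$ such points costs at least $R^2l(1-1/N)\ge R^2(l-1)$ in these coordinates.

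In coordinate $0$, a cluster with $u$ points at $e_0$ and $w$ other points costs at least $\min\{u,w\}/2$. The sum of these minima over the two clusters is therefore less than $2(m/16+2R^2)=m/4$. So the clustering differs in fewer than $m/4$ points from the one that separates $e_0$ from everything else.

Let $B$ be the cluster with most of the points at $e_0$, and let $A$ be the other. Then $A$ contains a point at the origin and more than $3m/4$ of the points $Re_i$, and $|A|<9m/4$. Hence
$$\operatorname{avg}(0,A)\ge R/3>2\alpha,\qquad \operatorname{avg}(0,B)\le1+\frac{mR/4}{mR-m/4}\le2.$$
That point violates $\alpha$-stability. ∎
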